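# Distributional Replication Without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that an investor repeatedly buys bounded payoffs on a bounded market index in a complete and frictionless option market. She wants her realized payoffs to have the empirical distribution of a target's payoffs. We find the lowest long-run cost, averaged over her own randomization, that she can guarantee when returns and option prices form an arbitrary sequence. It is the concave envelope of Dybvig's distributional price. It is attained by a strategy whose payoffs are a permutation of the target's, apart from a number of mismatches that may grow arbitrarily slowly. The same strategy attains the full-information minimum cost in every arbitrage-free stationary ergodic market. When the target is the index, and state prices range over a compact set of atomless measures, the envelope is attained by finite option portfolios that never cost more than the index. The average saving is positive whenever the limiting empirical pricing kernel is nonmonotone. This can be done with at most $b_n$ mismatches in $n$ periods, for nondecreasing $b_n\ge2$, if and only if $b_n/\log n\to\infty$. For a prescribed target distribution, with constant atomless state prices equivalent to the return distribution, the envelope equals Dybvig's price if the target's quantile function is concave, and is determined by a Gini coefficient if it is convex.

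**Keywords and phrases:** distributional replication; stochastic arbitrage; pricing kernel; individual sequences.

**JEL classifications:** primary G11; secondary C14, G13.

## 1 Introduction

Suppose that a market index pays $x_1,x_2,\ldots$ in successive periods, while a target investment pays $y_1,y_2,\ldots$. Before period $t$ an investor buys a portfolio of options on the index, and from it she receives $w_t$. In this paper we ask how cheaply she can make the $w_t$ have the same empirical distribution as the $y_t$, if she knows nothing about how returns are generated.

The question comes from the literature on hedge fund replication. Dybvig (1988) showed that the cheapest payoff with a given distribution is ordered oppositely to the pricing kernel, the ratio of state prices to state probabilities. Amin and Kat (2003) used this fact to evaluate hedge funds under Black-Scholes assumptions. Beare (2009) allowed the pricing kernel to be nonmonotone, and gave a sieve estimator that asymptotically replicates the target at no more than the minimum cost. His theorem requires iid data and a fixed price functional, and he identifies the iid condition as the chief obstacle to applying it.

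Much subsequent work concerns the case where the target is the index itself. Estimated pricing kernels are often nonmonotone (Jackwerth, 2000). The distribution of the index can then be bought for less than the index costs, which is called a *stochastic arbitrage*. Versions of this equivalence appear in Dybvig (1988), Beare (2011, 2023), Post and Longarela (2021), and Kleiner, Moldovanu and Strack (2021). All take the distribution of returns as given. Bernard, Junike, Lux and Vanduffel (2024) instead take a set of distributions as given. The dependence on a model matters in practice. Beare, Seo and Zheng (2024) find many stochastic arbitrages under one specification of S&P 500 returns and very few under another, and those found under the first perform poorly.

Our main result, Theorem 4.2, shows that over repeated periods stochastic arbitrage needs no model. With bounded returns and a compact family of atomless state prices, we construct a strategy with the following properties.

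- Its option portfolio never costs more than the index.
- On every path, its first $n$ payoffs are the first $n$ index payoffs in a different order, with at most $b_n$ mismatches. Here $b_n\ge2$ is any nondecreasing sequence with $b_n/\log n\to\infty$.
- On every path whose limiting empirical pricing kernel is nonmonotone, its expected average saving is positive. No replicating strategy can guarantee a larger saving.
- In every arbitrage-free stationary market, it asymptotically saves at least as much as an investor who knows each period's conditional distribution and replicates it at minimum cost.

The growth condition on $b_n$ is necessary.

This result rests on a pricing theory for general targets. Theorems 2.2 and 3.3 identify the lowest cost that can be guaranteed on arbitrary paths as the concave envelope of Dybvig's price. Theorem 3.3 also replicates the track record of an unknown fund at minimum cost in every arbitrage-free stationary ergodic market, without mixing conditions and with changing option prices. Theorem 5.1 evaluates the envelope for prescribed targets under constant prices. For a smooth and strictly ordered likelihood ratio, such as that of Black and Scholes, dispensing with a model is free exactly when the target's quantile function is concave.

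Several ideas are borrowed. Guarantees for arbitrary and for ergodic return sequences are in the tradition of Cover (1991) and Algoet (1992), who study the growth of wealth. In finite repeated games with average constraints, Mannor, Tsitsiklis and Yu (2009) showed that the best reward in hindsight is generally unattainable, while its convex hull is attainable by the theorem of Blackwell (1956); see also Bernstein and Shimkin (2013). Our envelope, the use of successive regimes in its lower bound, and the minimax step in Theorem 3.2 follow that work. Srinivas (2025) finds a related gap between arbitrary and exchangeable data for prediction sets, which correspond to two-valued payoffs. Assigning stored values to arriving prices recalls Derman, Lieberman and Ross (1972) and Kanoria (2021), and we control the stored values by a potential argument of the kind described in Neely (2010). To our knowledge, what is new is exact replication of real-valued payoffs at the optimal cost, its compatibility with a budget in every period, the logarithmic threshold, and the evaluations of the envelope.

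The paper proceeds as follows. Section 2 defines the model-free price and shows that it is a lower bound. Section 3 attains it. Section 4 treats the index, and section 5 treats prescribed distributions. Section 6 concludes, and proofs are collected in the appendix. Assumption 2.1 holds throughout, while Assumptions 4.1 and 5.1 apply only in their own sections.

## 2 Replicating Strategies

In this section we describe the market and define the price of a distribution in the absence of a model.

Payoffs are bounded, and units are chosen so that they lie in $[0,1]$. Prices are forward prices. At date $t$ the investor observes a signal $s_t\in S$. The signal determines a Borel probability measure $Q_{s_t}$ on $[0,1]$, the state prices, and may carry other information. She then buys a Borel function $\theta_t:[0,1]\to[0,1]$, and the index payoff $x_t\in[0,1]$ is revealed. Her cost and payoff are
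$$p_t=\int\theta_t\,dQ_{s_t},\qquad w_t=\theta_t(x_t).$$
The target pays $y_t=\tau(s_t,x_t,\eta_t)$. Here $\tau$ is known, and the $\eta_t$ are independent uniform variables, with $\eta_t$ drawn by the investor just before she trades at date $t$.

**Assumption 2.1.** $S$ is a compact metric space, and $s\mapsto Q_s$ is weakly continuous. The function $\tau:S\times[0,1]^2\to[0,1]$ is Borel, and is continuous in $(s,x)$ for each $\eta$.

**Remark 2.1.** $S$ may be the set of all probability measures on $[0,1]$, so option prices are unrestricted. Three targets are of interest.

- The *index* is $\tau(s,x,\eta)=x$.
- A *prescribed distribution* with quantile function $q$ is $\tau(s,x,\eta)=q(\eta)$.
- For a *fund* about which nothing is known, include its most recent payoff in $s_t$ and let $\tau$ be that coordinate. The list $y_1,\ldots,y_n$ then differs from the fund's track record in at most one entry, up to order.

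A *strategy* chooses $\theta_t$ measurably from what has been observed, using private randomization if desired. A *path* is any deterministic sequence $(s_t,x_t)_{t\ge1}$. On a given path, $E$ denotes expectation over the investor's randomization, including the $\eta_t$. We write
$$C_n=\frac1n\sum_{t=1}^nEp_t,\qquad \mu_n=\frac1n\sum_{t=1}^n\delta_{(s_t,x_t)},$$
and use $\Rightarrow$ for weak convergence.

**Definition 2.1.** A strategy is *replicating* if $n^{-1}\sum_{t\le n}E[f(w_t)-f(y_t)]\to0$ on every path, for every continuous $f$. Its *number of mismatches* $e_n$ is the minimum, over permutations $\sigma$ of $\{1,\ldots,n\}$, of the number of $t\le n$ with $w_t\ne y_{\sigma(t)}$.

Our lower bound will apply to all replicating strategies. Our constructions will bound $e_n$, which is much stronger: the two empirical distributions are within $e_n/n$ in total variation.

We next recall the one-period theory. Let $Y\in[0,1]$ and $\pi\ge0$ be random variables, with $\pi$ integrable and with quantile functions $q_Y$ and $q_\pi$. Set
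$$\rho(Y,\pi)=\int_0^1q_Y(u)\,q_\pi(1-u)\,du .$$
We use three standard facts.

- **(R1)** $E\pi Y\ge\rho(Y,\pi)$, with equality if $Y$ and $\pi$ are countermonotonic.
- **(R2)** If $\int_0^uq_Y\le\int_0^uq_{Y'}$ for all $u$, then $\rho(Y,\pi)\le\rho(Y',\pi)$. The hypothesis is equivalent to $EU(Y)\le EU(Y')$ for all concave nondecreasing $U$.
- **(R3)** $\rho(Y,\pi)$ is continuous under convergence of $Y$ in distribution, and $|\rho(Y,\pi)-\rho(Y,\pi')|\le E|\pi-\pi'|$.

The first two are the inequalities of Hardy-Littlewood and Hardy; see Lemmas A.3–A.5 in Beare (2023). The third follows from dominated convergence and $\int|q_\pi-q_{\pi'}|\le E|\pi-\pi'|$.

A *randomized payoff* is a Markov kernel $\kappa$ from $[0,1]$ to $[0,1]$, with price $\iint w\,\kappa(x,dw)Q_s(dx)$. Let $X$ have distribution $P$, and let $Y=\tau(s,X,\eta)$. *Dybvig's price* $D(s,P)$ is the least price of a randomized payoff that is distributed as $Y$ when the state is $X$. If $\pi$ is the density with respect to $P$ of the absolutely continuous part of $Q_s$, then (R1) gives
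$$D(s,P)=\rho(Y,\pi(X)).$$
The minimum is attained by paying $q_Y(1-R)$, where $R$ is the uniformly distributed rank of $\pi(X)$ with ties broken at random, and paying zero on a $P$-null set that carries the singular part of $Q_s$.

**Definition 2.2.** A *majorant* is a continuous function $g$ on $S\times[0,1]$ such that $\int g(s,x)P(dx)\ge D(s,P)$ for all $s$ and $P$. The *model-free price* at a probability measure $\mu$ on $S\times[0,1]$ is
$$V(\mu)=\inf\Big\{\int g\,d\mu:\ g\text{ is a majorant}\Big\}.$$

Majorants are nonnegative and the constant $1$ is a majorant, so $0\le V\le1$. Our first result identifies $V$ as a concave envelope.

**Theorem 2.1.** *$V$ is the smallest upper semicontinuous concave function with $V(\delta_s\otimes P)\ge D(s,P)$ for all $s$ and $P$. For each $\mu$ there are finite mixtures $\mu^i=\sum_j\lambda_{ij}\,\delta_{s_{ij}}\otimes P_{ij}$ such that $\mu^i\Rightarrow\mu$ and $\liminf_i\sum_j\lambda_{ij}D(s_{ij},P_{ij})\ge V(\mu)$.*

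The components of a mixture can be read as regimes that occur one after another. An investor who does not know what will come next must replicate within each regime, and so must pay each regime's Dybvig price.

**Theorem 2.2.** *For every replicating strategy and every $\mu$, there are a path and a sequence $n_k\to\infty$ with $\mu_{n_k}\Rightarrow\mu$ and $\liminf_kC_{n_k}\ge V(\mu)$.*

## 3 Inventory Construction of Replicating Strategies

In this section we show that the bound in Theorem 2.2 is attained. Our investor never estimates the target distribution. She keeps a list of target payoffs that she has not yet reproduced, and buys payoffs whose values come from that list.

Fix nondecreasing positive integers $B_t$ and nonincreasing positive numbers $\delta_t$. At the start of date $t$ the *inventory* is a list of $B_t$ numbers in $[0,1]$, called *items*. It initially consists of zeros, and zeros are appended when $B_t$ increases. The payoff $w_t$ must be either $y_t$ or an item. If $w_t\ne y_t$, one item equal to $w_t$ is replaced by $y_t$.

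Let $z_t$ be the smallest item, and let $N_t(c)$ be the number of items exceeding $c$. Define
$$U_t(y)=\int_0^y\big[(1+\delta_t)^{N_t(c)}-1\big]\,dc,\qquad L_t=(1+\delta_t)^{B_t}-1 .$$
The function $U_t$ is concave, nondecreasing and piecewise linear, with kinks only at items. Its slope is $L_t$ below $z_t$ and zero above the largest item.

**Theorem 3.1.** *Any payoffs that follow the inventory rule satisfy $e_n\le B_n$ and*
$$\sum_{t=1}^n\big[U_t(w_t)-U_t(y_t)\big]\le\sum_{t=1}^n\delta_t\Big[1+\big(U_t(y_t)-U_t(w_t)\big)_+\Big].$$

Replication is thus automatic. To control the cost it suffices to control $p_t-U_t(w_t)+U_t(y_t)$, which is a one-period portfolio problem with utility function $U_t$. The next result solves that problem state by state. For a function $U$, write $\bar U(s,x)=\int_0^1U(\tau(s,x,\eta))\,d\eta$.

**Theorem 3.2.** *Let $U$ be continuous, concave and nondecreasing on $[0,1]$, let $g$ be a majorant, and let $s\in S$ and $\varepsilon>0$. There is a continuous $\varphi:[0,1]\to[0,1]$ such that*
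$$\int\varphi\,dQ_s-U(\varphi(x))+\bar U(s,x)<g(s,x)+\varepsilon\quad\text{for all }x\in[0,1].$$
*If the target is the index, we may also require $\int\varphi\,dQ_s<\int x\,Q_s(dx)+\varepsilon$.*

We would also like protection against arbitrary paths to cost nothing when the market happens to be well behaved.

**Definition 3.1.** A *stationary market* is a stationary process $(s_t,x_t)_{t\in\mathbb Z}$, independent of the investor's randomization, such that $Q_{s_t}\ll P_t$ almost surely. Here $P_t$ is the conditional distribution of $x_t$ given $s_t$ and all earlier observations. The *realized pricing kernel* is $\pi_t=(dQ_{s_t}/dP_t)(x_t)$.

Absolute continuity is implied by the absence of arbitrage. In a stationary market, expectations are also taken over the path.

**Theorem 3.3.** *Let $b_n$ be nondecreasing positive integers with $b_n\to\infty$. There is a strategy with the following properties.*

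*(i) $e_n\le b_n$ for every $n$, every path and every outcome of the randomization.*

*(ii) On every path, if $\mu_{n_k}\Rightarrow\mu$ along some $n_k\to\infty$, then $\limsup_kC_{n_k}\le V(\mu)$.*

*(iii) In every ergodic stationary market, $EC_n\to\rho(y_0,\pi_0)$.*

*Moreover, in such a market, any strategy with $n^{-1}\sum_{t\le n}Ef(w_t)\to Ef(y_0)$ for all continuous $f$ has $\liminf_nEC_n\ge\rho(y_0,\pi_0)$, even if it is designed with knowledge of the market's law.*

**Remark 3.1.** Apply Theorem 3.3 to a fund. If the pairs of index and fund payoffs are iid and option prices are constant, the limit in (iii) is Dybvig's price of the fund's distribution, the cost sought in Beare (2009). Part (iii) needs neither condition. Part (i) bounds the replication error by $(b_n+1)/n$, which can be far below the sampling error $n^{-1/2}$.

**Remark 3.2.** For a fund, the majorant $g=\tau$ guarantees on every path an asymptotic cost no greater than the fund's average payoff. Nothing better can be guaranteed, because $D(s,P)=\tau(s)$ whenever $Q_s\ll P$, and such $P$ are weakly dense. For the other two targets of Remark 2.1 the guarantee has much more force, as we now show.

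## 4 Stochastic Arbitrage Using Options

In this section the target is the index. The strategy of Theorem 3.3 may cost more than the index in some periods, whereas a stochastic arbitrage should never require extra capital. We now impose this budget at every date. We also use only continuous piecewise linear payoffs with finitely many kinks. These are the payoffs of finite portfolios of bonds, the index and European calls.

**Assumption 4.1.** $\tau(s,x,\eta)=x$, and every $Q_s$ is atomless.

Let $m(s)=\int x\,Q_s(dx)$ be the price of the index. Given $\mu$, let $\mu^S$ be its marginal on $S$, and let $P_s$ be the conditional distribution of $x$ given $s$. Let $f_s$ and $h_s$ be the densities of $P_s$ and $Q_s$ with respect to $\lambda_s=P_s+Q_s$. Define
$$G(\mu)=\int_S\iint_{x<x'}(x'-x)\big[f_s(x)h_s(x')-f_s(x')h_s(x)\big]_+\,\lambda_s(dx)\,\lambda_s(dx')\,\mu^S(ds).$$
Thus $G(\mu)=0$ exactly when, for almost every $s$, the pricing kernel $h_s/f_s$ is nonincreasing up to null sets.

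**Theorem 4.1.** *For every $\mu$ we have $\int m\,d\mu^S-V(\mu)\ge G(\mu)$. The left-hand side is zero if and only if $G(\mu)=0$.*

The condition under which an informed investor can buy the index's distribution at a discount is therefore also the condition under which an uninformed investor can guarantee a discount. Our main result collects the discount within the budget.

**Theorem 4.2.** *Let $b_n\ge2$ be nondecreasing integers. If $b_n/\log n\to\infty$, there is a strategy holding a finite portfolio of bonds, the index and calls at each date, with the following properties.*

*(i) $p_n\le m(s_n)$ and $e_n\le b_n$ for every $n$, every path and every outcome of the randomization.*

*(ii) On every path, if $\mu_{n_k}\Rightarrow\mu$ along some $n_k\to\infty$, then*
$$\liminf_k\frac1{n_k}\sum_{t=1}^{n_k}E\big[m(s_t)-p_t\big]\ \ge\ \int m\,d\mu^S-V(\mu)\ \ge\ G(\mu).$$

*(iii) In every stationary market in which $P_t$ and $Q_{s_t}$ are almost surely equivalent, $\limsup_nEC_n\le ED(s_0,P_0)$.*

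*If $b_n/\log n$ does not tend to infinity, no strategy satisfies both (i) and (ii).*

**Remark 4.1.** Suppose that the saving $m(s_t)-p_t$ is placed in bonds. The position then costs exactly as much as the index, and pays $w_t+m(s_t)-p_t$. By (i), for every nondecreasing $u:[0,2]\to\mathbb R$,
$$\frac1n\sum_{t=1}^nu\big(w_t+m(s_t)-p_t\big)\ \ge\ \frac1n\sum_{t=1}^nu(x_t)-\frac{b_n}n\big[u(1)-u(0)\big].$$
This is first-order dominance of the realized track record, up to $b_n/n$, and it holds with certainty. If $b_n=o(n)$, then by (ii) the expected average payoff asymptotically exceeds that of the index by at least $G(\mu)$. The comparison is for a stake of one unit of the index in each period. It does not apply to fully reinvested wealth, since a mismatched payoff can be zero.

**Remark 4.2.** By Theorem 2.2, the first inequality in (ii) cannot be improved at any $\mu$, even without the budget. The budget costs nothing in guaranteed savings. Its effect is on the mismatches, which may grow arbitrarily slowly in Theorem 3.3 but must here be allowed to outgrow $\log n$.

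## 5 Replication of a Prescribed Distribution

In this section we compare $V$ with Dybvig's price when the investor names the distribution she wants.

**Assumption 5.1.** $S$ is a single point, and the state price measure $Q$ is atomless. The target is $q(\eta)$, where $q:[0,1]\to[0,1]$ is nondecreasing and is continuous at $0$ and $1$.

We drop $s$ from the notation. Let $Y$ and $Y'$ be independent draws from the target, with mean $\bar y$. For $P$ equivalent to $Q$, let $r=dP/dQ$, let $f$ be the quantile function of $r$ under $Q$, and let
$$\Gamma=\frac12\iint|r(x)-r(x')|\,Q(dx)\,Q(dx')$$
be the Gini coefficient of $r$.

**Theorem 5.1.** *Let $P$ be equivalent to $Q$.*

*(i) For every target, $\ \tfrac12\,\Gamma\,E|Y-Y'|\le\bar y-V(P)\le\Gamma\,(\bar y-q(0))$.*

*(ii) If $q$ is concave, then $V(P)=D(P)$.*

*(iii) If $q$ is convex, then $V(P)=\bar y-\Gamma\,(\bar y-q(0))$.*

*(iv) If $f$ is infinitely differentiable on $(0,1)$ with $f'>0$, and $q$ is not concave, then $V(P)>D(P)$.*

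**Remark 5.1.** Buying $y_t$ bonds at each date replicates the target at average cost $\bar y$. By (i), every nondegenerate target can be had for less whenever $P\ne Q$. Concave quantile functions belong to left-skewed distributions: those with a nondecreasing density on an interval, and possibly an atom at its upper end. For these, Theorem 3.3 delivers Dybvig's price at the limiting empirical distribution $P$, in whatever order the returns arrive.

**Remark 5.2.** In the Black-Scholes model, after relabelling states by their $Q$-quantiles, $f(u)=\exp(\lambda\Phi^{-1}(u)-\lambda^2/2)$. Here $\Phi$ is the standard normal distribution function and $\lambda>0$ is the market price of risk over one period. Parts (ii) and (iv) give $V(P)=D(P)$ if and only if $q$ is concave. For convex $q$ we obtain $V(P)=q(0)+2\Phi(-\lambda/\sqrt2)(\bar y-q(0))$, which depends on the target only through its mean and its lowest value.

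## 6 Conclusion

We have determined the long-run cost of replicating a bounded payoff distribution when nothing is assumed about returns. We have also shown that a nonmonotone pricing kernel can be exploited without a model and without extra capital.

Three limitations remain. First, the market is frictionless and the investor chooses her strikes. The portfolios in Theorem 4.2 use rapidly growing numbers of strikes and large offsetting positions, so the theorem does not show that the savings survive bid-ask spreads. Second, the bounds on mismatches and on the budget hold at every date, but the statements about average cost are asymptotic and in expectation. Third, we replicate realized marginal distributions. Theorem 4.2(iii) matches the cost of conditional replication, but we do not claim that conditional distributions, or joint distributions with other assets, are reproduced.

## A Mathematical Appendix

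**Proof of Theorem 2.1.** $V$ is an infimum of continuous affine functions, so it is concave and upper semicontinuous. It dominates $D$ by definition.

Let $\mathcal K$ be the closed convex hull of $\{(\delta_s\otimes P,v):v\le D(s,P)\}$, with the weak* topology on measures. Suppose that $(\mu,V(\mu))\notin\mathcal K$. By the Hahn-Banach theorem there are a continuous function $g$ and a number $\beta$ such that $\beta v\le\int g\,d\mu'$ for all $(\mu',v)\in\mathcal K$, while $\beta V(\mu)>\int g\,d\mu$. Since $v$ is unbounded below, $\beta\ge0$. If $\beta=0$, then $g\ge0$ and $\int g\,d\mu<0$, which is impossible. If $\beta>0$, then $g/\beta$ is a majorant with integral less than $V(\mu)$, which is also impossible.

Hence $(\mu,V(\mu))\in\mathcal K$. Weak convergence of probability measures is metrizable here, so the required mixtures exist. Any upper semicontinuous concave $H$ dominating $D$ then satisfies $H(\mu)\ge\limsup_iH(\mu^i)\ge V(\mu)$. □

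**Proof of Theorem 2.2.** Take the mixtures of Theorem 2.1, with positive weights. Let $i(k)$ take every positive integer value infinitely often, and let $n_k=k!$. With $i=i(k)$, divide the dates in $(n_{k-1},n_k]$ into consecutive phases in the proportions $\lambda_{ij}$, up to rounding. In phase $j$, set $s_t=s_{ij}$ and draw $x_t$ independently from $P_{ij}$.

Let $\kappa_t(x,\cdot)$ be the distribution of $\theta_t(x)$ over the investor's randomization. It depends on the random path only through $x_1,\ldots,x_{t-1}$. For continuous $f$ and $g$, consider $\int f(w)\kappa_t(x_t,dw)$ and $g(s_t,x_t)$. Subtracting their conditional expectations gives bounded martingale differences, whose partial sums are almost surely $o(n)$. By separability, we may fix one path on which this holds for all $f$ and $g$.

Fix $i$, and let $k\to\infty$ through values with $i(k)=i$. Then $\mu_{n_k}\Rightarrow\mu^i$. Let $\bar\kappa$ be the average of the $\kappa_t$ over phase $j$. Its price is the average of $Ep_t$ over that phase. The phase has length $\lambda_{ij}n_k+o(n_k)$. Definition 2.1 and our choice of path, with $g=\bar f$, therefore give
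$$\iint f(w)\,\bar\kappa(x,dw)P_{ij}(dx)\to\int\bar f(s_{ij},x)\,P_{ij}(dx)$$
for every continuous $f$. By (R1) and (R3), the price of $\bar\kappa$ has limit inferior at least $D(s_{ij},P_{ij})$. Thus $\liminf C_{n_k}\ge\sum_j\lambda_{ij}D(s_{ij},P_{ij})$ along these $k$. A diagonal subsequence over $i$ completes the proof. □

**Proof of Theorem 3.1.** Each $w_t$ is $y_t$, an earlier target payoff, or one of the $B_n$ zeros placed in the inventory. None of these is used twice, so $e_n\le B_n$.

Let $\Lambda_t(j)=\sum_{i=1}^j[(1+\delta_t)^i-1]$ and $\Psi_t=\int_0^1\Lambda_t(N_t(c))\,dc$. Then $\Psi_1=0$ and $\Psi_t\ge0$. If $w_t\ge y_t$, the exchange lowers $N_t$ by one on $[y_t,w_t)$, and so changes the integral by $U_t(y_t)-U_t(w_t)$. If $w_t<y_t$, it raises $N_t$ by one on $[w_t,y_t)$, and the change is
$$\int_{w_t}^{y_t}\big[(1+\delta_t)^{N_t(c)+1}-1\big]dc=(1+\delta_t)\big[U_t(y_t)-U_t(w_t)\big]+\delta_t(y_t-w_t).$$
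Appending zeros and lowering $\delta_t$ do not increase the integral. Hence
$$\Psi_{t+1}-\Psi_t\le U_t(y_t)-U_t(w_t)+\delta_t\big[1+(U_t(y_t)-U_t(w_t))_+\big].$$
Now sum over $t$. □

**Proof of Theorem 3.2.** Let $\mathcal C$ be the convex set of continuous $\varphi:[0,1]\to[0,1]$. For the index, include only those that satisfy the additional price bound. Define
$$J(\varphi,P)=\int\varphi\,dQ_s+\int\big[\bar U(s,x)-U(\varphi(x))-g(s,x)\big]P(dx).$$
This is convex and continuous in $\varphi$, and affine and continuous in $P$, which ranges over a compact convex set. Under these conditions the minimax theorem of Sion (1958) gives $\inf_\varphi\max_PJ=\max_P\inf_\varphi J$.

Fix $P$. Let $\kappa$ attain $D(s,P)$, and put $\varphi(x)=\int w\,\kappa(x,dw)$. Then $\int\varphi\,dQ_s=D(s,P)\le\int g\,dP$, while Jensen's inequality gives $\int U(\varphi)\,dP\ge\int\bar U\,dP$. So $J(\varphi,P)\le0$. For the index we also have $D(s,P)\le\int x\,Q_s(dx)$. Approximating $\varphi$ in $L^1(P+Q_s)$ by continuous functions shows that $\inf_{\mathcal C}J(\cdot,P)\le0$.

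Hence some $\varphi\in\mathcal C$ has $\max_PJ(\varphi,P)<\varepsilon$. Take $P=\delta_x$. □

The conclusions of Theorem 3.2 survive small uniform perturbations of $\varphi$. When we use the theorem below, we take the first suitable $\varphi$ from a fixed countable dense set. The choice is then measurable in the signal and the inventory. Our two constructions also share the following devices.

*Rounding.* Let $y\in[0,1]$ and $v\in[\min(y,z_t),1]$, and consider the finite set consisting of $y$ and the items. If $v$ lies between two consecutive elements, let $W$ be one of these two, chosen so that $EW=v$. If $v$ is at least the largest element, let $W$ be that element. The function $U_t$ is linear between consecutive elements and constant above the largest, and $W$ lies on the same side of $y$ as $v$. Therefore
$$EW\le v,\qquad EU_t(W)=U_t(v),\qquad E\big(U_t(y)-U_t(W)\big)_+=\big(U_t(y)-U_t(v)\big)_+ .\tag{A.1}$$

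*Averaging.* Suppose that at each date there is a convex set of *plans* and a convex loss $\ell_t$, revealed afterwards, with $|\ell_t|\le3t^{1/4}$. Suppose that countably many rules propose plans $\varphi_t^1,\varphi_t^2,\ldots$. For $k$ rules, $M$ dates and losses in an interval of length $R$, the exponentially weighted average of the proposals loses at most $R\sqrt{(M/2)\log k}$ more than any of the rules, on every initial segment of those dates (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this to the first $k$ rules on the dates $2^{k-1}\le t<2^k$. The resulting plans $\varphi_t$ satisfy
$$\sum_{t\le n}\ell_t(\varphi_t)\le\sum_{t\le n}\ell_t(\varphi_t^j)+o(n)\quad\text{for each }j,\tag{A.2}$$
where the error term depends only on $j$ and $n$.

**Proof of Theorem 3.3.** *The strategy.* Let $B_t=\min(b_t,\lfloor\sqrt t\rfloor)$, and define $\delta_t$ by $(1+\delta_t)^{B_t}=\sqrt{1+B_t}$. Then $\delta_t$ is nonincreasing, $L_t\to\infty$, $L_t\le t^{1/4}$ and $\delta_t(1+L_t)\to0$.

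Write $a_t(x,\eta)=\min(\tau(s_t,x,\eta),z_t)$. A plan is a Borel function $\varphi(x,\eta)$ with $a_t\le\varphi\le1$, and its loss is
$$\ell_t(\varphi)=\int_0^1\Big[\int\varphi(x,\eta)\,Q_{s_t}(dx)-U_t(\varphi(x_t,\eta))\Big]d\eta+\bar U_t(s_t,x_t).$$
The investor forms $\varphi_t$ by averaging the two countable families of rules given below. She then draws $\eta_t$, and obtains $\theta_t(x)$ by rounding $v=\varphi_t(x,\eta_t)$ with $y=\tau(s_t,x,\eta_t)$, using one fresh uniform variable for all $x$.

The inventory rule is obeyed, which proves (i). By (A.1), $E[p_t-U_t(w_t)+U_t(y_t)]\le E\ell_t(\varphi_t)$. Theorem 3.1 and (A.2) then give, uniformly over paths,
$$nC_n\le\sum_{t\le n}E\ell_t(\varphi_t^j)+o(n)\quad\text{for each }j.\tag{A.3}$$

*Arbitrary paths.* The first family has one rule for each $g$ in a countable uniformly dense set of majorants. Take $\varphi^0$ from Theorem 3.2 with $U=U_t$, $s=s_t$ and $\varepsilon=1/t$. Let $\bar a(x)=\int a_t(x,\eta)\,d\eta$.

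If $\varphi^0(x)\ge z_t$, propose $\varphi(x,\eta)=\varphi^0(x)$. Otherwise propose the convex combination of $a_t(x,\eta)$ and $z_t$, with weights not depending on $\eta$, whose mean over $\eta$ is $\max(\varphi^0(x),\bar a(x))$. Since $U_t$ is linear on $[0,z_t]$, we have $\int U_t(\varphi(x,\eta))\,d\eta\ge U_t(\varphi^0(x))$. Where $\varphi^0(x)<\bar a(x)$,
$$L_t\big(\bar a(x)-\varphi^0(x)\big)\le\bar U_t(s_t,x)-U_t(\varphi^0(x))\le\|g\|_\infty+1 .$$
Thus $\ell_t(\varphi)\le g(s_t,x_t)+1/t+(\|g\|_\infty+1)/L_t$. By (A.3), $\limsup_kC_{n_k}\le\int g\,d\mu$. Taking the infimum over $g$ proves (ii).

*Ergodic markets.* The second family has one rule for each $\hat\pi$ in a countable uniformly dense set of nonnegative continuous functions of $x$, $s_t$ and finitely many preceding observations. Observations before date 1 are given arbitrary fixed values. The rule proposes, in state $x$, the largest item $v$ that maximizes $U_t(v)-\hat\pi(x)v$ among the items. Once $L_t\ge\|\hat\pi\|_\infty$, this item maximizes the same expression over all $v\in[0,1]$.

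Write $\hat\pi_t=\hat\pi(x_t)$. Any payoff $\varphi$ chosen before $x_t$ is revealed satisfies $E\int\varphi\,dQ_{s_t}=E\pi_t\varphi(x_t)$. Hence, for large $t$ and any random $v_t\in[0,1]$, the proposal satisfies
$$E\ell_t(\varphi)\le E|\pi_0-\hat\pi_0|+E\big[\hat\pi_tv_t+U_t(y_t)-U_t(v_t)\big].$$
Divide the dates into blocks of length $M$. Within each block, let the $v_t$ be the $y_t$ rearranged in the order opposite to that of the $\hat\pi_t$.

If $B_t$ is constant on a block, successive functions $U_t$ differ there by at most $\delta_t(1+L_t)$. The sum of $U_t(y_t)-U_t(v_t)$ over the block is then at most $2M^2\delta_t(1+L_t)$, which tends to zero. Up to date $n$ there are at most $\sqrt n+1$ other or incomplete blocks, each contributing $O(Mn^{1/4})$. By (A.3) and stationarity,
$$\limsup_nEC_n\le E|\pi_0-\hat\pi_0|+E\rho_M,$$
where $\rho_M$ is $\rho$ evaluated at the empirical distributions of $M$ consecutive values of $y_t$ and of $\hat\pi_t$.

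The process $(s_t,x_t,\eta_t)$ is the product of an ergodic process and an iid process, and so is ergodic. The ergodic theorem and bounded convergence give $E\rho_M\to\rho(y_0,\hat\pi_0)$. By (R3),
$$\limsup_nEC_n\le\rho(y_0,\pi_0)+2E|\pi_0-\hat\pi_0| .$$
The last term can be made arbitrarily small, because continuous functions of finitely many coordinates are dense in $L^1$.

For the lower bound, let $T$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. By (R1), any strategy has $EC_n=E\pi_Tw_T\ge\rho(w_T,\pi_0)$. If $w_T$ converges in distribution to $y_0$, the right-hand side tends to $\rho(y_0,\pi_0)$ by (R3). This proves the final assertion. It also completes (iii), since our strategy has $e_n\le\sqrt n$. □

**Proof of Theorem 4.1.** Let $K(s,x,x')\in[0,1]$ be continuous, and symmetric in $(x,x')$. Given $s$ and $P$, consider the following randomized payoff. In state $x'$, draw $x$ from $P$; pay $x$ with probability $K(s,x,x')$, and otherwise pay $x'$. By symmetry, the payoff has distribution $P$ when the state does. Its price is $\int g_K(s,x)P(dx)$, where
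$$g_K(s,x)=m(s)-\int K(s,x,x')(x'-x)\,Q_s(dx').$$
The function $g_K$ is continuous, and hence is a majorant. Moreover, $\int m\,d\mu^S-\int g_K\,d\mu$ equals
$$\int_S\iint_{x<x'}K(s,x,x')(x'-x)\big[f_s(x)h_s(x')-f_s(x')h_s(x)\big]\lambda_s(dx)\lambda_s(dx')\mu^S(ds).$$
On $\{x<x'\}$, let $K$ approach in measure the indicator that the bracket is positive. This proves the inequality.

Suppose that $G(\mu)=0$, and put $P'=(1-\varepsilon)P_s+\varepsilon Q_s$. For almost every $s$, the density $\pi=dQ_s/dP'$ satisfies $\pi(x')\le\pi(x)$ for almost all pairs $x<x'$. So $X$ and $\pi(X)$ are countermonotonic under $P'$, and $D(s,P')=m(s)$ by (R1). Letting $\varepsilon\to0$, every majorant has $\int g(s,x)P_s(dx)\ge m(s)$ for almost every $s$. Hence $V(\mu)\ge\int m\,d\mu^S$. □

**Proof of Theorem 4.2.** We abbreviate $Q=Q_{s_t}$ and $m=m(s_t)$. By compactness and Assumption 4.1, $m_0=\min_Sm>0$ and $\max_Sm<1$. Suppose first that $b_n/\log n\to\infty$.

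*Plans.* Set
$$B_t=\lfloor b_t/2\rfloor,\qquad\delta_t=\sup_{u\ge t}\big[(1+u^4)^{1/B_u}-1\big],\qquad A_t=1+\min\big(\delta_t^{-1/2},B_t^{1/2},t^{1/4}\big).$$
Then $\delta_t\downarrow0$, $L_t\ge t^4$, $A_t\to\infty$, $\delta_tA_t\to0$ and $A_t/B_t\to0$. A plan is now a continuous $\varphi:[0,1]\to[0,1]$ with
$$\int\varphi\,dQ\le m+t^{-3},\qquad U_t(x)-U_t(\varphi(x))\le A_t\ \text{ for all }x .$$
The plans form a convex set containing the identity. We use the convex loss
$$\ell_t(\varphi)=\int\varphi\,dQ-\min\big\{U_t(\varphi(x_t))-U_t(x_t),\,A_t\big\}.$$
Let $\varphi_t$ be obtained by averaging the rules given below, where any proposal that is not a plan is replaced by the identity.

Put $\varphi^+(x)=\max\{\varphi_t(x),\min(x,z_t)\}$. Since $U_t$ has slope $L_t$ below $z_t$, the second condition on plans gives $0\le\varphi^+-\varphi_t\le A_t/L_t\le2t^{-3}$.

*A provisional payoff.* Let $\omega(h)$ be $h$ plus the largest oscillation of $\varphi^+$ on an interval of length $h$. Let $h$ be the first of $1,\frac12,\frac13,\ldots$ such that $2(1+L_t)\omega(h)\le t^{-3}$ and every interval of length $h$ has $Q$-measure at most $t^{-6}$. Cut $[0,1]$ into cells by a grid of mesh $h$ with a uniformly distributed offset.

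Independently for each cell, with left endpoint $x'$, round $v=\varphi^+(x')$ with $y=x'$. If the result is an item, let $\tilde\theta$ equal that item on the cell. Otherwise let $\tilde\theta(x)=x$ on the cell. Conditionally on the past and the offset, (A.1) gives, for all $x$,
$$\begin{gathered}E\tilde\theta(x)\le\varphi_t(x)+3t^{-3},\qquad EU_t(\tilde\theta(x))\ge U_t(\varphi_t(x))-t^{-3},\\ E\big(U_t(x)-U_t(\tilde\theta(x))\big)_+\le A_t+1 .\end{gathered}\tag{A.4}$$
The inventory is updated as though the payoff were $\tilde w_t=\tilde\theta(x_t)$.

*The portfolio.* We modify $\tilde\theta$ in three steps.

1. On each cell independently, replace it by zero with probability $t^{-2}$.
2. Take the minimum of the result and $t^2h^{-1}\operatorname{dist}(x,\text{grid})$.
3. If the price now exceeds $m$, replace the whole payoff by the index.

The resulting $\theta_t$ is continuous and piecewise linear with finitely many kinks, and $p_t\le\min(m,\int\tilde\theta\,dQ)$.

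For $t\ge8/m_0$, the price after step 1 has conditional mean at most $(1-t^{-2})(m+4t^{-3})\le m-m_0t^{-2}/2$. Its conditional variance is at most $t^{-6}/4$. By Chebyshev's inequality, step 3 is used with probability at most $m_0^{-2}t^{-2}$. Steps 1 and 2 alter the payoff at $x_t$ with probability at most $3t^{-2}$.

Call $t$ a *failure* if $w_t\ne\tilde w_t$. The expected total number of failures is at most a constant $C$ depending only on $m_0$. We add one final provision. If $B_t$ failures have already occurred before date $t$, the investor *pauses*, taking both $\theta_t$ and $\tilde\theta$ to be the identity. There are then at most $B_n$ failures by date $n$. Theorem 3.1 gives $e_n\le2B_n\le b_n$, proving (i).

*The cost.* By Markov's inequality, a pause at date $t$ has probability at most $C/B_t$. Without a pause, (A.4) bounds the conditional mean of $p_t-U_t(\tilde w_t)+U_t(x_t)$ by $\ell_t(\varphi_t)+4t^{-3}$. With a pause, this quantity equals $m\le\ell_t(\varphi_t)+1+A_t$. Theorem 3.1 and (A.4) also give
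$$\sum_{t\le n}E\big[U_t(\tilde w_t)-U_t(x_t)\big]\le\sum_{t\le n}\delta_t(A_t+2)=o(n).$$
Combining these bounds with (A.2), we obtain (A.3) for the present strategy, uniformly over paths.

*Arbitrary paths.* For each $g$ in a countable dense set of majorants, propose the function from Theorem 3.2 with $U=U_t$, $s=s_t$ and $\varepsilon=t^{-3}$. It is a plan once $A_t\ge\|g\|_\infty+1$. Its loss is then at most $\max\{g(s_t,x_t)+t^{-3},\,1-A_t\}=g(s_t,x_t)+t^{-3}$. Now (A.3) and Theorem 4.1 prove (ii).

*Stationary markets.* The remaining rules are indexed by rational $\varepsilon,\beta\in(0,1)$ with $2\varepsilon<1-\max_Sm$, and by $\psi$ in a countable dense set of continuous $[0,1]$-valued functions of $x$, $s_t$ and finitely many preceding observations. Let
$$c=\varepsilon+\min\operatorname{supp}Q,\quad R=U_t(1)-U_t(c),\quad\alpha=\min\{1,1/(\beta R)\},\quad\psi^+=\max(\psi,c+\varepsilon),$$
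with $\alpha=1$ if $R=0$. Propose $\varphi(x)=x+\alpha(\psi^+(x)-x)$ if $\int\psi^+dQ\le m$, and the identity otherwise.

Consider the first case. By concavity, the slope of $U_t$ is at least $R$ below $c$ and at most $R/\varepsilon$ above $c+\varepsilon$. It follows that $U_t(\varphi(x))-U_t(x)\ge\alpha Z(x)$, where
$$Z(x)=U_t(\psi^+(x))-U_t(\max(x,c))+R\,(c-x)_+ .$$
We have $|\alpha Z|\le2/\beta$. So once $A_t\ge2/\beta$, the proposal is a plan and $\ell_t(\varphi)\le\int\varphi\,dQ-\alpha Z(x_t)$.

Let $\kappa$ be the randomized payoff described in section 2 that attains $D_t=D(s_t,P_t)$. Define
$$\zeta(x)=\int\max(w,c)\,\kappa(x,dw),\quad r_t=\int|\psi-\zeta|\,d(P_t+Q),\quad\beta_t=\int(c-x)_+P_t(dx).$$
Since $P_t$ and $Q$ are equivalent, $\beta_t>0$, and $\kappa$ pays at least $c-\varepsilon$ in $Q$-almost every state. Hence $\int\zeta\,dQ\le D_t+\varepsilon$ and $\int\psi^+dQ\le D_t+2\varepsilon+r_t$.

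Next, $U_t(\psi^+)\ge U_t(\zeta)-(R/\varepsilon)|\psi-\zeta|$, and Jensen's inequality gives $\int U_t(\zeta)\,dP_t\ge\int U_t(\max(x,c))P_t(dx)$. Therefore $\int Z\,dP_t\ge R(\beta_t-r_t/\varepsilon)$. We can now bound the conditional mean of the loss, given everything preceding $x_t$.

- If $\alpha=1$, it is at most $\int\psi^+dQ+r_t/(\beta\varepsilon)$.
- If $\alpha<1$, then $\alpha R=1/\beta$, and it is at most $1-\beta_t/\beta+r_t/(\beta\varepsilon)$.
- If instead the identity was proposed, the loss is $m<\int\psi^+dQ$.

By stationarity, for all large $t$,
$$E\ell_t(\varphi)\le ED_0+2\varepsilon+\Pr(\beta_0<\beta)+\big(1+1/(\beta\varepsilon)\big)Er_0 .$$
Choose $\varepsilon$ small, then $\beta$ small, and then $\psi$ to make the last term small. The last choice is possible because $\zeta$ is a jointly measurable function of $x$, the signal and the past, and does not depend on the inventory. Together with (A.3), this proves (iii).

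*Necessity.* Suppose that a strategy satisfies (i) and (ii), and that $b_n\le K\log n$ for infinitely many $n$, where $K\ge1$. Fix $s$, and let $0<\varepsilon<1/(6K)$. Let $s_t=s$, and let the $x_t$ be iid with
$$P(dx)=\frac{Q(dx)}{k(1+\varepsilon x)},\qquad k=\int\frac{Q(dx)}{1+\varepsilon x}\le1 .$$
The pricing kernel is strictly increasing, so $G(\delta_s\otimes P)>0$. By (ii) and Fatou's lemma,
$$\liminf_n\frac1n\sum_{t\le n}E(m-p_t)>0.\tag{A.5}$$

Let $\Pi(x)=x+\varepsilon x^2/2$, $\Delta_t=\Pi(x_t)-\Pi(w_t)$ and $H_n=\sum_{t\le n}\Delta_t$. Part (i) gives $|H_n|\le\frac32b_n$. Also $|x_t-w_t|\le|\Delta_t|\le\frac32$, and
$$\Delta_t=(1+\varepsilon x_t)(x_t-w_t)-\tfrac\varepsilon2(x_t-w_t)^2 .$$
Let $E_t$ denote expectation given the past and $\theta_t$. The first term on the right has conditional mean $(m-p_t)/k\ge m-p_t\ge0$. Since $e^a\ge1+a+a^2/3$ for $|a|\le1$,
$$E_te^{2\varepsilon\Delta_t}\ge1+2\varepsilon(m-p_t)+\big(\tfrac43\varepsilon^2-\varepsilon^2\big)E_t(x_t-w_t)^2\ge1+2\varepsilon(m-p_t).$$
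Multiply by $e^{2\varepsilon H_{t-1}}$, take expectations and sum. This yields
$$e^{3\varepsilon b_n}\ge Ee^{2\varepsilon H_n}\ge2\varepsilon\,e^{-3\varepsilon b_n}\sum_{t\le n}E(m-p_t).$$
For infinitely many $n$, the sum is therefore at most $n^{6K\varepsilon}/(2\varepsilon)$. Since $6K\varepsilon<1$, this contradicts (A.5). □

**Proof of Theorem 5.1.** As $Q$ is atomless, there is a function $\sigma$, uniformly distributed under $Q$, with $r=f(\sigma)$ almost everywhere (Ryff, 1970). Let $F(u)=\int_0^uf$. Under $P$, the variable $F(\sigma)$ is uniform and is countermonotonic with $1/r$. Thus
$$D(P)=\int_0^1q(F(u))\,du.\tag{A.6}$$
We also have $2\int_0^1F=\iint\min(r(x),r(x'))\,Q(dx)Q(dx')=1-\Gamma$.

Call a continuous $K:[0,1]^2\to[0,1]$ a *tournament* if $K(x,x')+K(x',x)=1$. Approximate $1\{\sigma(x')<\sigma(x)\}$ in $L^1(Q\otimes Q)$ by continuous $[0,1]$-valued functions $K'$, and set $K(x,x')=\frac12[K'(x,x')+1-K'(x',x)]$. Since $P\ll Q$, this gives tournaments $K_i$ with
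$$\int K_i(x,x')P(dx')\to F(\sigma(x))\quad\text{in }L^1(Q).\tag{A.7}$$

We first prove (i). Given a tournament $K$ and any $P'$, consider the following payoff in state $x$. Draw $x'$ from $P'$, and draw $Y$ and $Y'$ independently. Pay $\max(Y,Y')$ with probability $K(x,x')$, and $\min(Y,Y')$ otherwise. Under $P'$ the maximum is selected with probability one half, independently of $(Y,Y')$, so the payoff has the target distribution. Computing its price shows that
$$g(x')=\bar y+E|Y-Y'|\Big(\int K(x,x')\,Q(dx)-\tfrac12\Big)$$
is a majorant. By (A.7), $V(P)\le\bar y-\frac12\Gamma E|Y-Y'|$.

For the other bound, let $Q(A)>0$ and $P'=(1-\varepsilon)Q(\cdot\mid A)+\varepsilon Q$. Then $dQ/dP'\ge Q(A)$, and any payoff with the target distribution is almost surely at least $q(0)$. So $D(P')\ge q(0)+Q(A)(\bar y-q(0))$. Letting $\varepsilon\to0$, the same lower bound holds for $\int g\,dQ(\cdot\mid A)$, for every majorant $g$. With $A_a=\{r>a\}$ we have $P=\int_0^\infty Q(A_a)\,Q(\cdot\mid A_a)\,da$ and $\int_0^\infty Q(A_a)^2da=1-\Gamma$. Hence $V(P)\ge q(0)+(1-\Gamma)(\bar y-q(0))$, proving (i).

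We next prove (ii). Given a tournament $K$ and any $P'$, let $R(x)=\int K(x,x')P'(dx')$. For Borel $h$ with $0\le h\le1$, an inequality familiar from auction theory (Border, 1991) holds:
$$\int hR\,dP'\ge\iint h(x)h(x')K(x,x')\,P'(dx)P'(dx')=\tfrac12\Big(\int h\,dP'\Big)^2 .$$
Minimizing over $h$ with $\int h\,dP'=u$ gives $\int_0^uq_R\ge u^2/2$. So under $P'$, $R$ dominates a uniform variable in the sense of (R2). Since $q$ is concave and nondecreasing, $q(R)$ dominates $Y$ in the same sense. By (R1) and (R2),
$$D(P')\le H_K(P'):=\int q\Big(\int K(x,x')P'(dx')\Big)Q(dx).$$
The function $H_K$ is concave and weakly continuous, so $V\le H_K$ by Theorem 2.1. By (A.6) and (A.7), $H_{K_i}(P)\to D(P)$. As $V\ge D$, this proves (ii).

For (iii), let $q^\circ(u)=q(0)+2(\bar y-q(0))u$. The difference $q-q^\circ$ is convex, vanishes at zero and integrates to zero. It is therefore first nonpositive and then nonnegative. Hence $q^\circ\le1$, and $\int_0^uq\le\int_0^uq^\circ$ for all $u$. By (R2), every majorant for the target $q^\circ$ is a majorant for $q$. Applying (ii) to $q^\circ$ gives
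$$V(P)\le\int_0^1q^\circ(F(u))\,du=\bar y-\Gamma(\bar y-q(0)),$$
and (i) gives equality.

Finally we prove (iv). Suppose that $V(P)=D(P)$. Let $\chi$ be smooth with compact support in $(0,1)$, and put $h=\sqrt f\,\chi(F)$. For small $|\varepsilon|$, the function $f+\varepsilon h'$ is positive and increasing. Let $P_\varepsilon$ have $Q$-density $(f+\varepsilon h')(\sigma)$. By (A.6),
$$I(\varepsilon):=D(P_\varepsilon)=\int_0^1q\big(F(u)+\varepsilon h(u)\big)\,du=\int_0^1q(v)J_\varepsilon(v)\,dv,$$
where $J_\varepsilon$ is the derivative of the inverse of $F+\varepsilon h$. It is smooth in $(\varepsilon,v)$, and does not depend on $\varepsilon$ outside a compact subset of $(0,1)$.

If $q$ were smooth, the second derivative of these integrals at $\varepsilon=0$ would be $\int q''(F)h^2\,du=\int q\,(\chi^2)''\,dv$. This identifies $\partial_\varepsilon^2J_\varepsilon|_{\varepsilon=0}$ as $(\chi^2)''$. So $I''(0)=\int q\,(\chi^2)''\,dv$ for our $q$ as well.

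Concavity of $V$ gives $I(\varepsilon)+I(-\varepsilon)\le2V(P)=2I(0)$, so $I''(0)\le0$. Let $\chi^2$ run over translates of a mollifier that is the square of a smooth function. We find that the mollifications of $q$ are concave wherever they are defined. Being monotone and continuous at its endpoints, $q$ is then concave. □

## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability* **20** 901–941.

Amin, G. S. and Kat, H. M. (2003). Hedge fund performance 1990–2000: do the "money machines" really add value? *Journal of Financial and Quantitative Analysis* **38** 251–274.

Beare, B. K. (2009). Distributional replication. Working paper, University of California, San Diego.

Beare, B. K. (2011). Measure preserving derivatives and the pricing kernel puzzle. *Journal of Mathematical Economics* **47** 689–697.

Beare, B. K. (2023). Optimal measure preserving derivatives revisited. *Mathematical Finance* **33** 370–388. arXiv:2201.09108.

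Beare, B. K., Seo, J. and Zheng, Z. (2024). Stochastic arbitrage with market index options. arXiv:2207.00949.

Bernard, C., Junike, G., Lux, T. and Vanduffel, S. (2024). Cost-efficient payoffs under model ambiguity. *Finance and Stochastics* **28** 965–997.

Bernstein, A. and Shimkin, N. (2013). Response-based approachability and its application to generalized no-regret algorithms. arXiv:1312.7658.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* **6** 1–8.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* **59** 1175–1187.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press, Cambridge.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance* **1** 1–29.

Derman, C., Lieberman, G. J. and Ross, S. M. (1972). A sequential stochastic assignment problem. *Management Science* **18** 349–355.

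Dybvig, P. H. (1988). Distributional analysis of portfolio choice. *Journal of Business* **61** 369–393.

Jackwerth, J. C. (2000). Recovering risk aversion from option prices and realized returns. *Review of Financial Studies* **13** 433–451.

Kanoria, Y. (2021). Dynamic spatial matching. arXiv:2105.07329.

Kleiner, A., Moldovanu, B. and Strack, P. (2021). Extreme points and majorization: economic applications. *Econometrica* **89** 1557–1593.

Mannor, S., Tsitsiklis, J. N. and Yu, J. Y. (2009). Online learning with sample path constraints. *Journal of Machine Learning Research* **10** 569–590.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, San Rafael.

Post, T. and Longarela, I. R. (2021). Risk arbitrage opportunities for stock index options. *Operations Research* **69** 100–113.

Ryff, J. V. (1970). Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications* **31** 449–458.

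Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* **8** 171–176.

Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
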